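\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tran}{{\sf T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pk}[1]{\Vert #1\Vert_{\rm peak}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Asynchronous Diffusion Learning:\\ A Steady-State Formula with an Optimal, Network-Free Remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study diffusion learning by heterogeneous agents with random participation, neighbour subsampling and local updates. Rizk, Yuan and Sayed gave an expression for its mean-square deviation (MSD) for a fixed network and a vanishing step-size $\mu$. We prove a formula whose remainder is controlled by the formula itself. If $\rho$ is the largest root-mean-square error that it predicts, the remainder is $O(\rho^2(\rho+\sqrt\mu))$, and $O(\rho^2(\rho+\mu))$ for nondegenerate gradient noise. The constants depend only on bounds for the losses. They do not depend on the graph, the number of agents, the participation and sampling probabilities, or the number of local updates. No formula built from gradients, Hessians and noise covariances at the optimum can improve the order $\rho^3$. We deduce closed forms for federated averaging and for subsampled rings that remain valid as the network grows.
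\end{abstract}

\section{Introduction and Related Material}

In asynchronous diffusion, each of $K$ agents decides at random whether to take part in a round. An active agent makes $T$ stochastic gradient steps and then averages with a random part of its neighbourhood. The main theorem of Rizk, Yuan and Sayed \cite[Theorem 3]{RYS}, stated for the federated setting, expresses the MSD through a linear model, with a remainder $O(\mu^{1+\alpha_0})$, $\alpha_0\le1/2$. The dependence of this remainder on the network is not quantified. It may therefore exceed the MSD when the network is large or poorly connected, or when agents rarely meet. Even a remainder $C\mu^{3/2}$ with a universal constant would not suffice: on a long ring the MSD itself is of that order (Section \ref{sec:ex}).

The linear model originates in the theory of adaptive networks \cite{Sayed,ZS}, and the journal version \cite{RYS2} of \cite{RYS} develops it for symmetric combination matrices. Morral, Bianchi and Fort \cite{MBF} identify the limit point and prove a central limit theorem for decreasing step-sizes and random matrices that may depend on the updates. For constant step-sizes, Mangold et al.\ \cite{Mangold} expand the stationary bias and covariance of federated averaging with full participation. Versini, Mangold and Dieuleveut \cite{VMD} do so for a fixed symmetric matrix. These results either fix the network or have remainders that grow with $T$ or with the inverse spectral gap. Upper bounds for changing topologies are given in \cite{Koloskova}. Noise averaging on large graphs, where the spectral gap is uninformative, is studied in \cite{Vogels,LLW}.

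We give a remainder that involves no network parameter and shrinks with the predicted error (Theorem \ref{th:msd}). It holds for agents with different minimizers, for left-stochastic matrices correlated with the participation, and for schedules that are dependent over time. To our knowledge, no such result was previously available.

The obstacle is that a linearization is controlled by fourth moments. With heterogeneous agents, the random schedule creates fluctuations that can be much larger than $\sqrt\mu$, and the usual bounds on them involve mixing rates. We instead bound fourth moments directly by second moments (Theorem \ref{th:four}). When the randomness is revealed backwards in time, the error generates a martingale of bounded mean oscillation, whose norm is controlled by the largest root-mean-square error. The tools are classical: backward iteration \cite{DF} and a John--Nirenberg type inequality for martingales \cite{Garsia}. The new step is to recognize this structure in the algorithm.

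Section \ref{sec:net} presents the setup, the stability analysis, and the MSD theorem with its optimality. Section \ref{sec:ex} evaluates the formula for two families of networks. It also exhibits a heterogeneity term of order $\mu$ that is missing from the expression in \cite{RYS}.

\section{Asynchronous Network}\label{sec:net}

\subsection{Problem Setup}

The risk $J_k$ of agent $k$ is the average of a loss $Q_k(\cdot\,;x)$ over a finite dataset. Time $n=(i-1)T+t$, $1\le t\le T$, is step $t$ of round $i\in\mathbb Z$. The algorithm is
\begin{equation}\label{eq:alg}
w_{k,n}=\sum_{\ell=1}^K a_{\ell k,n}\Big(w_{\ell,n-1}-\mu\,\theta_{\ell,n}\nabla Q_\ell(w_{\ell,n-1};x_{\ell,n})\Big).
\end{equation}
The indicators $\theta_{k,n}\in\{0,1\}$ are constant within a round, and $\Theta_n=\mathrm{diag}\{\theta_{k,n}\}$. The matrix $A_n=[a_{\ell k,n}]$ is nonnegative, satisfies $A_n^\tran\one=\one$, and equals $I$ unless $t=T$. We call $(\Theta_n,A_n)_n$ the \emph{schedule}. The samples $x_{k,n}$ are uniform on the local datasets, independent of each other and of the schedule.

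Fix a reference point $w^o$. Theorems \ref{th:stab}--\ref{th:msd} hold for any choice, and Corollary \ref{cor:size} identifies the natural one. With $|\cdot|$ the Euclidean norm, put
\[
b_k=\nabla J_k(w^o),\quad H_k=\nabla^2J_k(w^o),\quad R_k=\mathrm{Cov}\,\nabla Q_k(w^o;x),\quad G=\max_{k,x}|\nabla Q_k(w^o;x)|.
\]

\begin{assumption}[\textbf{Risks, losses and step-size}]\label{as:loss}
The losses are convex and twice differentiable, with $\delta$-Lipschitz gradients. The risks are $\nu$-strongly convex, and $0<\mu\le1/(4\delta)$.
\end{assumption}

\begin{assumption}[\textbf{Hessians}]\label{as:hess}
$\Vert\nabla^2J_k(w^o+e)-H_k\Vert\le\kappa|e|$ for all $k$ and $e$.
\end{assumption}

In \cite{RYS} this is assumed for $|e|\le r_0$ only. That version implies ours with constant $\max\{\kappa,\delta/r_0\}$. Next, let $\Lambda_n=I-\mu\nu\Theta_n$ and
\[
P_{n,j}=A_n^\tran\Lambda_nA_{n-1}^\tran\cdots\Lambda_{j+1}A_j^\tran\quad(j<n),\qquad P_{n,n}=A_n^\tran .
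\]

\begin{assumption}[\textbf{Schedule}]\label{as:sched}
The rounds of the schedule form a stationary sequence, and for each $n$, $P_{n,j}\to0$ almost surely as $j\to-\infty$.
\end{assumption}

The last condition says that no model is passed around forever without being updated. It requires neither a rate nor connectivity. Assumptions \ref{as:loss}--\ref{as:sched} are in force throughout. Unless stated otherwise, $C$ and $O(\cdot)$ involve only $\nu,\delta,\kappa,G$, and also $r$ when we assume $R_k\succeq rI$.

Write $(\Theta,A)$ for the indicators and the final matrix of one round, and set
\[
B=\E A^\tran,\qquad \Gamma=\E A^\tran\Theta,\qquad \lambda=(1-\mu\nu)^T .
\]
We speak of \emph{independent rounds} if the rounds are i.i.d., each agent is active with positive probability, and $\Gamma$ has no zero row. Assumption \ref{as:sched} then holds. Indeed, $P_{n,j}\one$ is monotone in $j$, and its mean tends to zero because $B-(1-\lambda)\Gamma$ has row sums below one.

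The \emph{subsampling model} of \cite{RYS} has independent rounds. There, agent $k$ is active with probability $q_k>0$. If active, it gives neighbour $\ell$ a prescribed weight $a_{\ell k}$ with probability $q_{\ell k}$. All these choices are independent, and each agent keeps the unused weight for itself.

\medskip
\noindent{\bf Federated learning.} In the FedAvg model of \cite{RYS}, the active agents replace their models by the average over the active set, while the others keep theirs. This is also an instance of \eqref{eq:alg}.

\subsection{Stability Analysis}

Let $e_{k,n}=w_{k,n}-w^o$. We start with a single local update.

\begin{lemma}[\textbf{Perturbed local update}]\label{lem:step}
Fix $w,d$, let $g=\nabla Q_k(w+d;x)-\nabla Q_k(w;x)$, and let $z$ be any vector function of the sample $x$. Then
\[
\E|d-\mu g-\mu z|^2\le(1-\mu\nu)|d|^2+\frac{2\mu}{\nu}|\E z|^2+2\mu^2\E|z|^2 .
\]
\end{lemma}
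\begin{proof}
Co-coercivity gives $|g|^2\le\delta\,d^\tran g$, and strong convexity gives $d^\tran\E g\ge\nu|d|^2$. The left side is thus at most $|d|^2-2\mu(1-\mu\delta)\nu|d|^2+2\mu|d||\E z|+2\mu^2\E|z|^2$. Now use $2(1-\mu\delta)\ge3/2$ and $2|d||\E z|\le\frac\nu2|d|^2+\frac2\nu|\E z|^2$.
\end{proof}

For fixed $(k,n)$, define the weights $\gamma_{\ell,j}=\mu\nu\,\theta_{\ell,j}[P_{n,j}]_{k\ell}$, $j\le n$. Since $\sum_\ell\gamma_{\ell,j}=[P_{n,j}\one-P_{n,j-1}\one]_k$, telescoping gives
\begin{equation}\label{eq:mass}
\sum_{j\le n}\sum_\ell\gamma_{\ell,j}\le1 .
\end{equation}
If nonnegative vectors satisfy $y_j\le A_j^\tran(\Lambda_jy_{j-1}+\mu\nu\Theta_jh_{j-1})$ entrywise, then iteration gives
\begin{equation}\label{eq:unroll}
y_{k,n}\le[P_{n,j_0}y_{j_0-1}]_k+\sum_{j=j_0}^n\sum_\ell\gamma_{\ell,j}h_{\ell,j-1}.
\end{equation}
Let $\cS$ be the $\sigma$-field of the whole schedule.

\begin{theorem}[\textbf{Mean-square stability}]\label{th:stab}
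Recursion \eqref{eq:alg} has a solution on $\mathbb Z$ that is stationary from round to round, depends at time $n$ only on the schedule and samples up to $n$, and satisfies $\E[|e_{k,n}|^2\mid\cS]\le3G^2/\nu^2$. Every run from a deterministic initial condition approaches it in mean square.
\end{theorem}
\begin{proof}
Let $e^{(j)}$ be the run started with zero errors at time $j$. Condition on $\cS$. Apply Lemma \ref{lem:step} with $w=w^o$ and $z=\nabla Q_\ell(w^o;x)$, and apply Jensen's inequality to the combination step. By \eqref{eq:mass} and \eqref{eq:unroll},
\begin{equation}\label{eq:crude}
\E[|e^{(j)}_{k,n}|^2\mid\cS]\le\frac{2}{\nu^2}\max_\ell|b_\ell|^2+\frac{2\mu G^2}{\nu}\le\frac{3G^2}{\nu^2}.
\end{equation}
The same argument with $z=0$, applied to the difference of two runs, gives for $j'<j<n$
\[
\E|e^{(j')}_{k,n}-e^{(j)}_{k,n}|^2\le(3G^2/\nu^2)\,\E[P_{n,j+1}\one]_k .
\]
This vanishes as $j\to-\infty$ by dominated convergence. The $L^2$ limit of $e^{(j)}$ is the required solution, and it inherits \eqref{eq:crude}. The same difference estimate proves the last claim, since $\E P_{n,1}\to0$ as $n\to\infty$ by stationarity.
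\end{proof}

From now on $e$ denotes this steady state. We set $\MSD_k=\E|e_{k,0}|^2$ and $\MSD=K^{-1}\sum_k\MSD_k$.

Let $\cS_n$ be generated by the schedule at times \emph{after} $n$, and $\cF_n$ by the schedule and samples at times after $n$. For a variable depending only on times up to $n$, conditioning on $\cF_n$ or on $\cS_n$ gives the same result. Define the norm
\[
\pk{e}^2=\sup_{k,n}\ \operatorname{ess\,sup}\ \E\big[|e_{k,n}|^2\mid\cS_n\big].
\]
For independent rounds, this is the largest mean-square error of an active agent after $0,\dots,T-1$ local steps. If moreover $T=1$, it is $\max_k\MSD_k$.

\begin{theorem}[\textbf{Fourth-order stability}]\label{th:four}
With $s=\pk e$, for all $k$ and $n$,
\[
\E\big[|e_{k,n}|^4\mid\cS_n\big]\le(7s+2\mu G)^2\ \E\big[|e_{k,n}|^2\mid\cS_n\big].
\]
\end{theorem}
\begin{proof}
Put $X=e_{k,n}$ and $X_j=\E[X\mid\cF_{n-j}]$, $j\ge0$. The fields $\cF_{n-j}$ increase with $j$, so $X_j$ is a martingale converging to $X$ almost surely and in $L^2$. Let $Y_j=e^{(n-j)}_{k,n}$ be the error obtained by restarting from zero at time $n-j$. It is $\cF_{n-j}$-measurable.

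By co-coercivity, each map $w\mapsto w-\mu\nabla Q_\ell(w;x)$ is nonexpansive. Therefore
\[
|X-Y_j|\le\sum_\ell[A_n^\tran\cdots A_{n-j+1}^\tran]_{k\ell}\,|e_{\ell,n-j}| .
\]
The coefficients form an $\cF_{n-j}$-measurable probability vector. Jensen's inequality gives $\E[|X-Y_j|^2\mid\cF_{n-j}]\le s^2$, whence
\begin{equation}\label{eq:bmo}
|X_j-Y_j|\le s,\qquad \E[|X-X_j|^2\mid\cF_{n-j}]\le s^2 .
\end{equation}
One step from zero produces errors of norm at most $\mu G$, so nonexpansiveness also gives $|Y_j-Y_{j-1}|\le\mu G$. Hence the increments $\Delta_j=X_j-X_{j-1}$ satisfy $|\Delta_j|\le c:=2s+\mu G$, and $|X_0|\le s$.

Write $\E_0=\E[\,\cdot\mid\cF_n]$. For any vectors $u,v$,
\[
|u+v|^4\le|u|^4+4|u|^2u^\tran v+8|u|^2|v|^2+3|v|^4 .
\]
Summing along the martingale and using Fatou's lemma,
\[
\E_0|X|^4\le|X_0|^4+8\sum_{j\ge1}\E_0|X_{j-1}|^2|\Delta_j|^2+3c^2\big(\E_0|X|^2-|X_0|^2\big).
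\]
Let $V_j=\max_{i\le j}|X_i|^2$ and $V_{-1}=0$. By \eqref{eq:bmo}, $\E[\sum_{j>i}|\Delta_j|^2\mid\cF_{n-i}]\le s^2$. With Doob's inequality, the middle sum is at most
\[
\sum_{i\ge0}\E_0\Big[(V_i-V_{i-1})\sum_{j>i}|\Delta_j|^2\Big]\le s^2\,\E_0\sup_iV_i\le4s^2\,\E_0|X|^2 .
\]
Finally, $|X_0|^4\le3c^2|X_0|^2$ and $32s^2+3c^2\le(7s+2\mu G)^2$.
\end{proof}

\subsection{Performance Analysis}

As in \cite{Sayed}, we compare the algorithm with the linear model
\begin{equation}\label{eq:lin}
e'_{k,n}=\sum_\ell a_{\ell k,n}\Big(e'_{\ell,n-1}-\mu\theta_{\ell,n}\big[H_\ell e'_{\ell,n-1}+\nabla Q_\ell(w^o;x_{\ell,n})\big]\Big),
\end{equation}
driven by the same schedule and samples. This is \eqref{eq:alg} for quadratic losses with the same $\nu,\delta,G$, so Theorems \ref{th:stab} and \ref{th:four} apply to it. For its steady state, define
\[
m_k=\E|e'_{k,0}|^2,\qquad m=\frac1K\sum_km_k,\qquad\rho=\pk{e'} .
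\]

For independent rounds these numbers solve finite linear systems. For $0\le t\le T$ let
\[
F_{k,t}=(I-\mu H_k)^t,\qquad f_{k,t}=\mu\sum_{j=0}^{t-1}F_{k,j}b_k,\qquad N_{k,t}=\mu^2\sum_{j=0}^{t-1}F_{k,j}R_kF_{k,j}.
\]
We omit $t$ when $t=T$. Let $F=\mathrm{diag}\{F_k\}$, $N=\mathrm{diag}\{N_k\}$ and $f=\mathrm{col}\{f_k\}$. Matrices of size $K\times K$ act blockwise on stacked vectors. With $\cC=A^\tran\Theta$ and $\cB=A^\tran-\cC(I-F)$, one round maps $e'$ to $\cB e'-\cC(f+\xi)$. Here $\xi$ is centred with covariance $N$, and $e'$, $\xi$ and $(\Theta,A)$ are independent. The mean $\bar e$ and second-moment matrix $\Sigma$ of $e'_0$ therefore satisfy
\begin{align}
\bar e&=-(I-\E\cB)^{-1}(\E\cC)f,\label{eq:mean}\\
\mathrm{vec}\,\Sigma&=\big(I-\E[\cB\otimes\cB]\big)^{-1}\mathrm{vec}\,\E\big[\cC(N+ff^\tran)\cC^\tran-\cB\bar ef^\tran\cC^\tran-\cC f\bar e^\tran\cB^\tran\big].\label{eq:second}
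\end{align}
Both inverses exist. Each block row sum $\sum_\ell\Vert\cB_{k\ell}\Vert$ is at most one and has mean below one, so $\E\cB$ and $X\mapsto\E\,\cB X\cB^\tran$ contract the largest block norm. Then
\begin{equation}\label{eq:m}
m_k=\Tr\Sigma_{kk},\qquad
\rho^2=\max_{k,\ 0\le t<T}\Big\{\Tr(F_{k,t}\Sigma_{kk}F_{k,t}+N_{k,t})-2f_{k,t}^\tran F_{k,t}\bar e_k+|f_{k,t}|^2\Big\}.
\end{equation}

We can now state the main result. It does not require independent rounds.

\begin{theorem}[\textbf{Steady-state MSD}]\label{th:msd}
Under Assumptions \ref{as:loss}--\ref{as:sched}, let
\[
\varepsilon(s)=\frac\kappa\nu(5s+2\mu G)+\delta\sqrt{2\mu/\nu}.
\]
\begin{enumerate}
\item[(a)] $\pk{e-e'}\le s\,\varepsilon(s)$, both for $s=\rho$ and for $s=\pk e$. In particular,
\[
\big|\sqrt{\MSD}-\sqrt m\big|\le\rho\,\varepsilon(\rho),\qquad|\MSD-m|\le C\rho^2(\rho+\sqrt\mu).
\]
\item[(b)] If $R_k\succeq rI$ for all $k$ and some $r>0$, then $\pk{e-e'}\le C\rho(\rho+\mu)$. In particular,
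\[
\big|\sqrt{\MSD}-\sqrt m\big|\le C\rho(\rho+\mu),\qquad|\MSD-m|\le C\rho^2(\rho+\mu).
\]
For $T\ge2$ the last bound is at most $C\rho^3$.
\end{enumerate}
The same bounds hold for each pair $\MSD_k,m_k$. The constants do not depend on $K$, $T$, the dimension, or the law of the schedule.
\end{theorem}

\begin{proof}
Let $d=e-e'$ and $z_\ell(u;x)=\nabla Q_\ell(w^o+u;x)-\nabla Q_\ell(w^o;x)-H_\ell u$. Since $\Vert\nabla^2Q_\ell-H_\ell\Vert\le\delta$, and by Assumption \ref{as:hess},
\begin{equation}\label{eq:z}
|z_\ell(u;x)|\le\delta|u|,\qquad|\E_xz_\ell(u;x)|\le\tfrac\kappa2|u|^2 .
\end{equation}
Fix $(k,n)$. Sums below run over all $\ell$ and all $j\le n$. The weight $\gamma_{\ell,j}$ is $\cS_{j-1}$-measurable, and $\cS_n\subset\cS_{j-1}$. By the tower property and \eqref{eq:mass}, for nonnegative variables $h_{\ell,j-1}$,
\begin{equation}\label{eq:tower}
\E[h_{\ell,j-1}\mid\cS_{j-1}]\le c\ \text{ for all }\ell,j
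\quad\Longrightarrow\quad
\E\Big[\sum\gamma_{\ell,j}h_{\ell,j-1}\Bigm|\cS_n\Big]\le c .
\end{equation}

\emph{Step 1: the bound with $s=\rho$.} A local update of agent $\ell$ changes $d$ into
\[
d-\mu\big[\nabla Q_\ell(w^o+e'+d;x)-\nabla Q_\ell(w^o+e';x)\big]-\mu z_\ell(e';x).
\]
Apply Lemma \ref{lem:step}, \eqref{eq:z} and \eqref{eq:unroll}, conditionally on $\cS$. The boundary term vanishes as $j_0\to-\infty$, by Theorem \ref{th:stab} and Assumption \ref{as:sched}. Thus
\[
\E[|d_{k,n}|^2\mid\cS]\le\sum\gamma_{\ell,j}\,\E\Big[\frac{\kappa^2}{2\nu^2}|e'_{\ell,j-1}|^4+\frac{2\mu\delta^2}{\nu}|e'_{\ell,j-1}|^2\Bigm|\cS\Big].
\]
Condition on $\cS_n$, and use \eqref{eq:tower} with Theorem \ref{th:four} for $e'$:
\[
\pk d^2\le\rho^2\Big[\frac{\kappa^2}{2\nu^2}(7\rho+2\mu G)^2+\frac{2\mu\delta^2}\nu\Big]\le\rho^2\varepsilon(\rho)^2 .
\]

\emph{Step 2: the bound with $s=\pk e$.} The same update also equals $(I-\mu H_\ell)d-\mu z_\ell(e;x)$. Iterating this form and \eqref{eq:lin} gives
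\begin{equation}\label{eq:series}
d_{k,n}=-\mu\sum\theta_{\ell,j}\Phi_{\ell,j}\,z_\ell(e_{\ell,j-1};x_{\ell,j}),\qquad
e'_{k,n}=-\mu\sum\theta_{\ell,j}\Phi_{\ell,j}\nabla Q_\ell(w^o;x_{\ell,j}).
\end{equation}
Here $\Phi_{\ell,j}$ is the $(k,\ell)$ block of the product defining $P_{n,j}$, with each $\Lambda_i$ replaced by $\mathrm{diag}_h\{I-\mu\theta_{h,i}H_h\}$. It is $\cS_{j-1}$-measurable and $\Vert\Phi_{\ell,j}\Vert\le[P_{n,j}]_{k\ell}\le1$. In particular, the boundary terms vanish again.

Split each $z_\ell$ into its mean over $x_{\ell,j}$ and a centred part, and write $d_{k,n}=v+u$ accordingly. By \eqref{eq:z}, $|v|\le\frac\kappa{2\nu}\sum\gamma_{\ell,j}|e_{\ell,j-1}|^2$. Jensen's inequality, \eqref{eq:tower} and Theorem \ref{th:four} give
\begin{equation}\label{eq:v}
\E[|v|^2\mid\cS_n]\le\frac{\kappa^2}{4\nu^2}(7s+2\mu G)^2s^2 .
\end{equation}
Given $\cS$, the terms of $u$ are orthogonal. Conditioning each squared term on $\cS_{j-1}$ yields
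\begin{equation}\label{eq:u}
\E[|u|^2\mid\cS_n]\le\delta^2s^2\,\E[W\mid\cS_n],\qquad W=\mu^2\sum\theta_{\ell,j}\Vert\Phi_{\ell,j}\Vert^2 .
\end{equation}
By \eqref{eq:mass}, $W\le\mu/\nu$. Hence $\pk d\le s\,\varepsilon(s)$.

\emph{Step 3: nondegenerate noise.} By \eqref{eq:series}, the covariance of $e'_{k,n}$ given $\cS$ has trace
\[
\mu^2\sum\theta_{\ell,j}\Tr(\Phi_{\ell,j}R_\ell\Phi_{\ell,j}^\tran)\ge rW .
\]
So $\E[W\mid\cS_n]\le\rho^2/r$. Also $\rho\le\sqrt3G/\nu$, so Step 1 gives $\pk e\le C\rho$. Substituting in \eqref{eq:v} and \eqref{eq:u} proves $\pk d\le C\rho(\rho+\mu)$. If $T\ge2$, the first local step of an active agent shows that $\rho^2\ge\mu^2r$.

The remaining claims follow from $|\sqrt\MSD-\sqrt m|\le\pk d\le C\rho$ and $m\le\rho^2$, and likewise for each agent.
\end{proof}

For example, take $T=1$ and independent rounds, with all $m_k$ equal. Then $\rho^2=m$, and part (b) reads
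\[
\MSD=m\,\big(1+O(\sqrt m+\mu)\big)
\]
on every such network. In general, part (a) shows that $\rho/C\le\pk e\le C\rho$. Along any sequence of networks with $\mu\to0$, the true peak error therefore vanishes if and only if the predicted one does, and their ratio then tends to one.

The next result bounds $\rho$ and recovers the order $\mu^{3/2}$ for a fixed network.

\begin{corollary}[\textbf{Limit point and size of the remainder}]\label{cor:size}
Assume independent rounds, and that $B$ has a unique invariant probability vector $p$. Let $\pi=\Gamma^\tran p$, and let $w^o$ minimize $\sum_k\pi_kJ_k$. Then $(I-B)y=\Gamma b$ has a solution, where $b=\mathrm{col}\{b_k\}$. With $\zeta=\max_k|b_k|$ and $Y=\max_k|y_k|$,
\[
\rho^2\le C\mu\big[1+T\zeta(\zeta+Y)\big],\qquad|\MSD-m|\le C\mu^{3/2}\big[1+T\zeta(\zeta+Y)\big]^{3/2}.
\]
\end{corollary}
\begin{proof}
The equation is solvable because $p^\tran\Gamma b=\sum_k\pi_kb_k=0$. Put $\tau=\mu T$. If $\tau\nu\ge1$, the bound on $\rho$ follows from \eqref{eq:crude}. Otherwise $1-\lambda\ge\tau\nu/2$, and we use
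\[
\Vert I-F_k\Vert\le\tau\delta,\qquad|f_{k,t}|\le\tau\zeta,\qquad|f_k-\tau b_k|\le\tau^2\delta\zeta,\qquad\Tr N_{k,t}\le\mu\tau G^2 .
\]
By \eqref{eq:mean}, the vector $u=\bar e+\tau y$ satisfies
\[
u=(B-\Gamma)u+\Gamma\big(Fu+\tau(I-F)y+\tau b-f\big).
\]
The matrices $B-\Gamma$ and $\Gamma$ are nonnegative, their sum is stochastic, and $\Gamma$ has no zero row. The row that maximizes $|u_k|$ thus gives $(1-\lambda)\max_k|u_k|\le\tau^2\delta(Y+\zeta)$. Hence
\begin{equation}\label{eq:bias}
\max_k|\bar e_k|\le C\tau(Y+\zeta).
\end{equation}
Let $h=2\tau\zeta\max_k|\bar e_k|+\tau^2\zeta^2+\mu\tau G^2$. Jensen's inequality gives
\[
m_k\le\sum_\ell(B-\Gamma)_{k\ell}\,m_\ell+\sum_\ell\Gamma_{k\ell}(\lambda m_\ell+h),
\]
so $\max_km_k\le h/(1-\lambda)$. By \eqref{eq:m}, $\rho^2\le\max_km_k+h\le4h/(\tau\nu)$. This proves the first bound, and Theorem \ref{th:msd}(a) gives the second.
\end{proof}

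In the subsampling model, $\Gamma_{k\ell}=q_\ell B_{k\ell}$ for $\ell\ne k$, and $\Gamma_{kk}=B_{kk}-(1-q_k)$. Hence
\[
\pi_k=p_kq_k\Big[1-(1-q_k)\sum_{\ell\ne k}q_{\ell k}a_{\ell k}\Big].
\]
The bracket is absent from the weights proposed in \cite{RYS}. It comes from the dependence between $\Theta$ and $A$, an effect already present in the mean field of \cite{MBF}.

\begin{theorem}[\textbf{Optimality of the remainder}]\label{th:opt}
There are two fixed families of losses with the same $w^o,b_k,H_k$ and $R_k=1$, and a sequence of networks and step-sizes with $\rho\to0$ and $\mu=o(\rho^2)$, such that the two MSDs differ by $(\frac18+o(1))\rho^3$. Hence no function of $\mu$, the schedule and $(b_k,H_k,R_k)_k$ approximates the MSD with a uniform error $o(\rho^3)$.
\end{theorem}
\begin{proof}
Take scalar models, $K=2$, $T=1$ and full participation. Let $\pi=(\frac23,\frac13)^\tran$, $A^\tran=(1-a)I+a\one\pi^\tran$, $b=(1,-2)^\tran$, and
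\[
\nabla Q_k(w;x)=b_k+x+w+c\,(1-\cos w),\qquad x\in\{-1,1\},\quad c=\pm\tfrac12 .
\]
For both signs, $w^o=0$ minimizes $\sum_k\pi_kJ_k$, and $H_k=R_k=1$. We have
\[
\sum_{j\ge1}\mu(1-\mu)^{j-1}(A^\tran)^j=\one\pi^\tran+u(I-\one\pi^\tran),\qquad u=\frac{\mu(1-a)}{1-(1-\mu)(1-a)} .
\]
As $a$ ranges over $(0,1)$, so does $u$. Let $\mu\to0$, and choose $a$ so that $u\to0$ and $u/\sqrt\mu\to\infty$. By \eqref{eq:series}, $\bar e=-ub$ and $\mathrm{Var}\,e'_k\le\mu$, so $\rho\sim2u$.

Theorem \ref{th:msd} gives $\pk d=O(u^2)$, and Theorem \ref{th:four} gives $\E e_k^4=O(u^4)$. Hence $\E(1-\cos e_k)=u^2b_k^2/2+o(u^2)$. Since $\sum_k\pi_kb_k^2=2$, \eqref{eq:series} yields $\E d_k=-cu^2+o(u^2)$. Therefore
\[
\MSD_k-m_k=2\bar e_k\,\E d_k+O(\sqrt\mu\,u^2+u^4)=2cb_ku^3+o(u^3).
\]
Averaging gives $\MSD=m-cu^3+o(u^3)$, and $m$ does not depend on $c$.
\end{proof}

\section{Closed-Form Results}\label{sec:ex}

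We now let the network vary with the step-size. The losses need not be quadratic.

\medskip
\noindent{\bf Federated learning.} Let $K\ge2$. In each round, independently, draw a size $L$ from any law with $\mathbb P(L\ge2)>0$. Then draw a uniform set of $L$ active agents, who average among themselves. Put
\[
q=\frac{\E L}K,\qquad\chi=\frac{\E L(L-1)}{(K-1)\E L},\qquad1-\alpha=\frac{K\,\E(L-1)_+}{(K-1)\E L},\qquad\eta=\frac{\mu T}{1-\alpha}.
\]
Then $0\le\alpha<1$. Independent participation gives $\chi=q$, and a constant $L$ gives $\alpha=\frac{K-L}{L(K-1)}$. Write $\av\cdot$ for the average over agents. Let $w^o$ minimize $\av{J_k}$, and set $H=\av{H_k}$, $R=\av{R_k}$ and $Z=\av{b_kb_k^\tran}$.

\begin{theorem}[\textbf{MSD of federated averaging}]\label{th:fed}
Assume $R_k\succeq rI$ and $\eta\le1$. Let $\widehat m=\widehat m_1+\widehat m_2+\widehat m_3$, where
\begin{gather*}
\widehat m_1=\frac\mu{2K}\Tr\big[H^{-1}\big(R+(1-\chi)TZ\big)\big],\qquad
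\widehat m_2=\alpha\eta\,\Tr\big[\mu R+(1+\alpha)\eta Z\big],\\
\widehat m_3=\Big(\alpha\eta+\frac{\mu(T-1)}2\Big)^2\big|H^{-1}\av{H_kb_k}\big|^2 .
\end{gather*}
Then, uniformly in $K$, $T$ and the law of $L$,
\[
\sqrt\MSD=\big(1+O(\sqrt\eta)\big)\sqrt{\widehat m}+O(\eta^2).
\]
\end{theorem}

\begin{proof}
Both $\MSD$ and $\widehat m$ are $O(1)$, so we may assume that $\eta$ is small. Put $\tau=\mu T\le\eta$ and $S=m+\widehat m$. By exchangeability,
\[
\Gamma=q\big(\alpha I+(1-\alpha)\one\one^\tran/K\big),\qquad B=(1-q)I+\Gamma .
\]
Corollary \ref{cor:size} applies with $y=\alpha b/(1-\alpha)$. Together with \eqref{eq:bias}, it gives $\rho^2=O(\eta)$ and $\max_k|\bar e_k|=O(\eta)$.

In Steps 1--3, $e_k$ stands for $e'_{k,0}$. Let $x=\av{e_k}$ and $d_k=e_k-x$. A bar denotes a mean, and a superscript $\circ$ a centred variable. Then
\[
m=|\bar x|^2+D+\E|x^\circ|^2,\qquad D=\E\av{|d_k|^2}.
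\]
If agent $k$ is active, its local steps add $\Delta_k=-U_ke_k-f_k-\xi_k$, where
\[
U_k=I-F_k=\tau H_k+O(\tau^2),\qquad f_k=\tau b_k-\tfrac12\mu\tau(T-1)H_kb_k+O(\tau^3|b_k|).
\]
Also $N_k=\mu\tau R_k+O(\mu\tau^2\Tr R_k)$. Errors in second-moment matrices are measured in trace norm.

\emph{Step 1: the mean.} From $(I-B)\bar e=\Gamma\bar\Delta$ we get $\av{\bar\Delta_k}=0$ and
\[
\bar d_k=\frac\alpha{1-\alpha}\bar\Delta_k=-\alpha\eta b_k+O(\alpha\eta^2).
\]
The first identity reads $\av{U_k}\bar x=-\av{U_k\bar d_k}-\av{f_k}$. As $\av{b_k}=0$, it gives
\[
\bar x=\big(\alpha\eta+\tfrac12\mu(T-1)\big)H^{-1}\av{H_kb_k}+O(\eta^2).
\]
Thus $|\bar x|^2=\widehat m_3+O(\eta^2\sqrt S+\eta^4)$.

\emph{Step 2: the disagreement.} A round maps $e$ to $(I-\Theta)e+A\Theta(e+\Delta)$. The matrices $I-\Theta$ and $A\Theta$ are orthogonal projections with orthogonal ranges. Stationarity therefore gives $m=\alpha\E\av{|e_k+\Delta_k|^2}+(1-\alpha)\E|x+\av{\Delta_k}|^2$, that is,
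\[
(1-\alpha)D=2\E\,x^\tran\av{\Delta_k}+(1-\alpha)\E|\av{\Delta_k}|^2+\alpha\,\E\av{2d_k^\tran\Delta_k+|\Delta_k|^2}.
\]
Since $\av{\Delta_k}=-\av{U_ke_k^\circ}-\av{\xi_k}$ and $\mu\Tr R/K=O(\widehat m_1)$, the first two terms are $O(\tau S)$. By Step 1,
\begin{align*}
\E\av{d_k^\tran\Delta_k}&=\alpha\tau\eta\Tr Z+O\big(\tau m+\tau\eta^2\sqrt{\Tr Z}\big),\\
\E\av{|\Delta_k|^2}&=\tau^2\Tr Z+(1+O(\tau))\mu\tau\Tr R+O\big(\tau^2m+\tau^2\eta\sqrt{\Tr Z}\big).
\end{align*}
Divide by $1-\alpha=\tau/\eta$ and use $\alpha\eta^2\Tr Z\le\widehat m_2$. This gives $D=\widehat m_2+O(\eta S+\eta^2\sqrt S)$.

\emph{Step 3: the variance of the average.} Let $U=\av{U_k}\succeq\frac12\tau\nu I$ and $v=\tau^{-1}\av{(U_k-U)e_k^\circ}$, so that $\E|v|^2=O(m)$. Let $\partial x=\av{\theta_k\Delta_k}$ and $\partial v$ be the increments of $x$ and $v$ over one round. The formulas for $B$ and $\Gamma$ give
\[
\E[\partial x\mid e]=-q(Ux^\circ+\tau v),\qquad
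\E[\partial v\mid e]=-q(1-\alpha)v-\frac{q\alpha}\tau\av{(U_k-U)U_ke_k^\circ}.
\]
The last term has $L^2$ norm $O(q\tau\sqrt m)$. By stationarity,
\[
\E|\partial x|^2=-2\E\,x^{\circ\tran}\partial x=O(q\tau m),\qquad\E|\partial v|^2=-2\E\,v^\tran\partial v=O(q(1-\alpha)m).
\]
Stationarity also gives $\E[x^\circ\partial v^\tran+\partial x\,v^\tran+\partial x\,\partial v^\tran]=0$. By Cauchy--Schwarz,
\[
q(1-\alpha)\,\E x^\circ v^\tran=O\big(q\tau m+q\sqrt{\tau(1-\alpha)}\,m\big),
\]
so $\E x^\circ v^\tran=O(\sqrt\eta\,m)$. Now $\E\theta_k\theta_\ell=q\chi$ for $k\ne\ell$. The stationarity equation for $V=\mathrm{Cov}\,x$ is therefore
\begin{align*}
UV+VU&=\chi\,\E\av{\Delta_k}\av{\Delta_k}^\tran+\frac{1-\chi}K\E\av{\Delta_k\Delta_k^\tran}+O(\tau\sqrt\eta\,m)\\
&=\frac{\av{N_k}+(1-\chi)\av{f_kf_k^\tran}}K+O\Big(\tau\sqrt\eta\,m+\frac{1-\chi}K\tau^2\sqrt{m\Tr Z}\Big).
\end{align*}
Multiply by $U^{-1}/2$, take traces, and use $(1-\chi)\tau\Tr Z/K=O(\widehat m_1)$. We obtain $\E|x^\circ|^2=\widehat m_1+O(\sqrt\eta\,S)$.

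Steps 1--3 give $|m-\widehat m|=O(\sqrt\eta\,S+\eta^2\sqrt S+\eta^4)$. Since $|\sqrt m-\sqrt{\widehat m}|\le\min\{\sqrt S,|m-\widehat m|/\sqrt S\}$ and $\eta$ is small,
\begin{equation}\label{eq:fedlin}
\sqrt m=(1+O(\sqrt\eta))\sqrt{\widehat m}+O(\eta^2).
\end{equation}

\emph{Step 4: return to the algorithm.} Let $m_*=\max_km_k$. Jensen's inequality and $\E|\Delta_k|^2=O(\tau^2)$ give
\[
m_*\le\alpha m_*+(1-\alpha)m+O(\tau\sqrt{m_*}+\tau^2).
\]
Hence $\sqrt{m_*}\le\sqrt m+O(\eta)$. The local steps add $O(\tau)$ in $L^2$, so $\rho\le\sqrt m+O(\eta)$. Theorem \ref{th:msd}(b) and $m=O(\eta)$ now give
\[
|\sqrt\MSD-\sqrt m|=O(m+\eta^2)=O(\sqrt{\eta m}+\eta^2).
\]
Combine this with \eqref{eq:fedlin}.
\end{proof}

With full participation, $\alpha=0$ and $\chi=1$. Then $\widehat m_1$ and $\widehat m_3$ reduce to the variance and the squared heterogeneity bias found in \cite{Mangold}. With dropouts, $\widehat m_1$ contains a term of order $\mu$ that depends on $Z$. The expression in \cite[Theorem 3]{RYS} does not involve the $b_k$, so it needs this correction when the local minimizers differ.

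For a constant $L$ with $2\le L\le K/2$ and $\Tr Z$ bounded below, Theorem \ref{th:fed} gives $\MSD\sim\widehat m$ as soon as $\mu T\sqrt L\to0$, however large $K$ is. When $K\gg L/(\mu T)$, the term $\widehat m_2$ dominates $\widehat m_1$, although it is of second order in $\mu$.

\medskip
\noindent{\bf Subsampled rings.} Consider the subsampling model on a directed ring with $K$ even, $T=1$ and $q_k=1$. Agent $k$ gives weight $a\in(0,1)$ to agent $k-1$ with probability $q\in(0,1]$. Take scalar losses with $H_k=1$, $R_k=\sigma^2>0$ and $b_k=(-1)^k\zeta$, and put $c=qa(1-qa)$.

\begin{corollary}[\textbf{MSD of a ring}]
Fix $a,q,\sigma,\zeta$ and $\nu,\delta,\kappa,G$. As $\mu\to0$ and $K\to\infty$ at any relative rate,
\[
\MSD\sim\mu^{3/2}\Big(\sigma^2+\frac{1-q}q\zeta^2\Big)\frac{1-qa}{(1-a)\sqrt{8c}}\ \coth\Big(K\sqrt{\frac\mu{2c}}\Big).
\]
\end{corollary}
\begin{proof}
Let $\psi$ be the state of \eqref{eq:lin} just before combination. By symmetry, neither $m_k$ nor $D=\E(\psi_k-\psi_{k-1})^2$ depends on $k$. The vector $(A^\tran-B)\psi$ is centred, is uncorrelated with $\psi$, and has covariance $a^2q(1-q)D\,I$. Hence $\E\psi=-\mu b/[1-(1-\mu)(1-2qa)]$, and $\mathrm{Cov}\,\psi$ is circulant with eigenvalues $W/h_\omega$. Here $\omega$ runs over the $K$ Fourier frequencies, and
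\[
W=\mu^2\sigma^2+(1-\mu)^2a^2q(1-q)D,\qquad h_\omega=1-(1-\mu)^2\big[1-c(2-2\cos\omega)\big].
\]
The standard identity $K^{-1}\sum_\omega(2\cosh s-2\cos\omega)^{-1}=\coth(Ks/2)/(2\sinh s)$, applied with $s\sim\sqrt{2\mu/c}$, gives
\[
g:=\frac1K\sum_\omega\frac1{h_\omega}\sim\frac{\coth\big(K\sqrt{\mu/(2c)}\big)}{\sqrt{8c\mu}} .
\]
In particular, $g\to\infty$ and $\mu g\to0$. The latter implies $K^{-1}\sum_\omega(2-2\cos\omega)/h_\omega\to1/c$, so $D\sim(\mu\zeta/(qa))^2+W/c$. Solving for $W$,
\[
W\sim\mu^2\Big(\sigma^2+\frac{1-q}q\zeta^2\Big)\frac{1-qa}{1-a}.
\]
Thus $\E\psi_k^2\sim Wg\gg\mu^2$. Since $|\psi_{k,n}-(1-\mu)e'_{k,n-1}|\le\mu G$, also $m\sim Wg\to0$. Finally $\rho^2=m$, and Theorem \ref{th:msd} gives $\MSD\sim m$.
\end{proof}

This describes the whole transition from the order $\mu/K$, for $K\ll\mu^{-1/2}$, to the order $\mu^{3/2}$, for $K\gg\mu^{-1/2}$.

\section{Conclusion}

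The accuracy of the linear model for asynchronous diffusion is governed by the largest error that the model predicts. The graph, the participation pattern and the number of local updates affect our remainder only through that number, and its cubic order cannot be improved. Exact MSD asymptotics are thereby available for large and slowly mixing networks of heterogeneous agents. The proof uses the convexity of each loss and the independence of the schedule from the data. We have not treated nonconvex losses or data-dependent schedules.

\end{document}
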